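# Committees: How Many Agents Can Steer Low-Rank Multi-Agent Dynamics?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor methods for cooperative multi-agent reinforcement learning (MARL) assume that each transition probability, viewed as a tensor with one mode per agent, has low CP-rank. These tensors must also sum to the all-ones tensor. We ask how many agents can then influence the next state. If the rank-one terms may cancel, all of them can. We prove that without cancellation very few can. Suppose the transitions out of a state are within $\delta$, at every joint action, of a sum of $m$ nonnegative rank-one terms. Then $O(m)$ agents determine the next-state distribution up to error $O(\sqrt\delta)$. The constants are absolute, no coherence or conditioning assumption is needed, and both orders are optimal. Earlier results on product tensors give this conclusion for $\delta=0$. As a consequence, all other agents can act myopically, and the dynamics can be learnt from a number of samples logarithmic in the team size. For mean-field dynamics of strength $\epsilon$, the required nonnegative rank jumps from a constant to linear in the team size at accuracy $\Theta(\epsilon^2)$.

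## 1 Introduction

Robot swarms and vehicle fleets are steered by the combined actions of many agents. A team of $n$ agents with action set $U$ has $|U|^n$ joint actions, so any tractable model of its dynamics must impose structure. It is important to know which kinds of collective influence that structure can express.

The Tesseract framework of Mahajan et al. (2021) assumes that, for all states $s,s'$, the probability of moving from $s$ to $s'$ is a tensor $\hat P(s,s')$ of low CP-rank in the agents' actions. Its PAC analysis treats each such tensor as a latent topic model, in which weights and factors are nonnegative. The tensors are estimated separately and normalised afterwards.

These tensors are coupled, however, because $\sum_{s'}\hat P(s,s')$ is the all-ones tensor. Whatever probability an agent adds to one rank-one term must be removed from the others, regardless of what its teammates do. This raises a question: *how many agents can influence the next state in a low-rank model?*

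With signed terms, rank two already allows every agent to matter. With $m$ nonnegative terms that sum exactly to one, at most $m-1$ agents matter, by known results on identities between product tensors (Lovitz & Petrov, 2023; Wang & Yuan, 2026). But a low-rank model is normally an approximation, and once any error is allowed every agent can have some effect. Many small effects might add up to a large one. In this work, we show that they cannot. Our main contributions are:

1. A dimension-free structure theorem: at approximation error $\delta$, a committee of $O(m)$ agents determines the transitions up to $O(\sqrt\delta)$.
2. A linear lower bound on the approximate nonnegative rank of permutation-invariant dynamics, with the optimal accuracy threshold.
3. Consequences for planning and for model estimation.
4. Examples showing that both orders are optimal and that neither nonnegativity nor uniform accuracy can be dropped.

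## 2 Background

**Cooperative MARL setting.** A multi-agent MDP (MMDP) is a tuple $\langle S,U,P,R,n,\gamma\rangle$ with $S$ and $U$ finite. In state $s$, the agents $i\in[n]$ choose a joint action $u\in U^n$, receive the reward $R(s,u)\in[0,1]$, and move to $s'\sim P(\cdot\mid s,u)$. The discount factor is $\gamma\in[0,1)$. The value functions of a policy $\pi$ satisfy
$$Q^\pi(s,u)=R(s,u)+\gamma\sum_{s'}P(s'\mid s,u)V^\pi(s').$$

**Tensor decomposition.** We identify order-$n$ tensors with functions on $U^n$, so $\hat P(s,s')$ is the function $u\mapsto P(s'\mid s,u)$. A rank-one tensor has the form $\prod_i v_i(u_i)$, and the CP-rank of a tensor is the least number of rank-one tensors summing to it. The nonnegative rank is defined in the same way with all $v_i\ge0$. Throughout,
$$\phi_r(u)=\prod_{i=1}^n v_{ri}(u_i),\qquad v_{ri}\ge0,\qquad \phi=(\phi_1,\dots,\phi_m),\qquad Z=\sum_{r=1}^m\phi_r .$$
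We call the indices $r$ *classes*.

**Committees.** Let $H$ be a vector-valued function on $U^n$. A set $J\subseteq[n]$ is a *$\xi$-committee* for $H$ if
$$\|H(u)-H(u')\|_1\le\xi\quad\text{whenever } u_J=u'_J .$$
Thus the agents outside $J$ cannot move $H$ by more than $\xi$, even by all deviating together.

## 3 Methodology

### 3.1 The normalisation identity

We start with the exact case. It follows from the results of Lovitz & Petrov (2023) and Wang & Yuan (2026), and we include a short proof for comparison.

**Proposition 1.** *If $Z\equiv1$, then $\phi$ has a $0$-committee of at most $m-1$ agents.*

*Proof.* Discard classes that vanish identically. Let $\bar v_{ri}>0$ be the mean of $v_{ri}$ over $U$, and give $\mathbb R^m$ the inner product with weights $\prod_i\bar v_{ri}$. Put $b_{i,a}=(v_{ri}(a)/\bar v_{ri}-1)_r$. Fix the actions of zero, one or two agents and average $Z\equiv 1$ over the rest. This gives $\langle b_{i,a},\mathbf 1\rangle=0$, and $\langle b_{i,a},b_{j,a'}\rangle=0$ for $i\ne j$. So at most $m-1$ agents have a nonzero vector $b_{i,a}$. All factors of the other agents are constant. ∎

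This argument is not stable. A class can have value one at some joint action and weight only $|U|^{-(m-1)}$ in the inner product. The argument also treats agents one at a time, whereas a committee must control their joint effect.

### 3.2 Selecting the committee

Suppose that all factors are strictly positive and $0<\delta\le1/4$. The *contrast* between actions $a,b$ of agent $i$ in class $r$ is
$$c_{ri}(a,b)=\frac{v_{ri}(a)-v_{ri}(b)}{v_{ri}(a)+v_{ri}(b)}=\tanh\Big(\tfrac12\log\frac{v_{ri}(a)}{v_{ri}(b)}\Big).$$
Since $\tanh$ is subadditive on $[0,\infty)$, $|c_{ri}|$ satisfies the triangle inequality.

Give each class a weight $\lambda_r\in[0,1/\delta]$ and each agent a weight $p_i\in\{0\}\cup[\sqrt\delta,1]$. Put $\kappa=1/6560$ and $\ell_i(\lambda)=\max_{a,b}\sum_r\lambda_rc_{ri}(a,b)^2$. Define
$$F(t)=\begin{cases}2\sqrt t,&t\le1,\\ 2+\log t,&t\ge1,\end{cases}\qquad G(t)=\begin{cases}\log(1/t),&t>0,\\ 1+\frac12\log(1/\delta),&t=0.\end{cases}$$
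We minimise
$$\Psi(\lambda,p)=\sum_i\big(p_i\ell_i(\lambda)+G(p_i)\big)-\frac1\kappa\sum_rF(\lambda_r)\tag{1}$$
and take the committee to be $J=\{i:p_i<1\}$.

In the proof, $p_i$ controls how far agent $i$'s mixed action is perturbed. Agents with $p_i=0$ are frozen. Agents with $0<p_i<1$ move slightly, to offset the effects of weaker agents.

**Lemma 1 (Committee weights).** *Let $(\lambda,p)$ minimise (1). Then every $\lambda_r$ is positive. Put $\tau_r=\lambda_r^{-1/2}$. There are distributions $h_i$ on $U\times U$ such that, with $M_r=\sum_ip_i\,\mathbb E_{h_i}c_{ri}^2$:*

*(a) $|J|\le3m/\kappa$;*

*(b) $p_i\sum_rc_{ri}(a,b)^2/\tau_r^2\le1$ for all $i,a,b$;*

*(c) $\min(\tau_r,\tau_r^2)\le\delta+\kappa M_r$ for all $r$.*

### 3.3 Why balancing?

For $z_i\in[-1,1]$ we have
$$\prod_i(1+z_i)\le\exp\Big(\sum_iz_i-\tfrac14\sum_iz_i^2\Big).\tag{2}$$
Suppose the agents perturb their mixed actions so that the linear term nearly vanishes in every class at once. By (2), each class that depends on these agents loses mass. As $Z$ stays close to one, little mass can be lost, so the dependence must be weak. The next lemma supplies such perturbations, and Lemma 1(b) is its hypothesis.

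**Lemma 2 (Fractional balancing).** *Let $x_1,\dots,x_m\in\mathbb R^n$ and $\tau_1,\dots,\tau_m>0$ satisfy $\sum_rx_{ri}^2/\tau_r^2\le1$ for every $i$. There is a random $y\in[-1,1]^n$, with the same law as $-y$, such that $|\langle x_r,y\rangle|\le\tau_r$ for all $r$ and*
$$\mathbb E\exp\Big(-\tfrac14\sum_ib_iy_i^2\Big)\le\exp\Big(-\tfrac1{81}\sum_ib_i\Big)\quad\text{for all }b\in[0,1]^n.$$

## 4 Analysis

We now state the structure theorem and its consequences. **Proofs not given here, including those of Lemmas 1 and 2, are in Appendix A.** We write $C=3\cdot10^4$ and have not optimised this constant.

**Assumption 1.** *There are $m\in\mathbb N$ and $\delta\in[0,1]$ such that, for each state $s$, some nonnegative rank-one tensors $\phi_r$ and distributions $\nu_r$ on $S$ satisfy*
$$\Big\|P(\cdot\mid s,u)-\sum_{r=1}^m\phi_r(u)\nu_r\Big\|_1\le\delta\quad\text{for all }u\in U^n.$$

The approximating model need not be normalised. The assumption covers three natural cases.

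- Each $\hat P(s,s')$ is within $\epsilon$, entrywise or in Frobenius norm, of a tensor of nonnegative rank $k$. Then $m=k|S|$ and $\delta=\epsilon|S|$.
- The $\hat P(s,s')$ have signed rank-$k$ decompositions with little cancellation: at each $s$ and $u$, the absolute values of all $k|S|$ terms sum to at most $1+\delta$. Replacing each term by its absolute value gives $m=k|S|$.
- The whole transition tensor, including its state modes as in Van der Vaart et al. (2021), has a nonnegative rank-$k$ approximation with the stated error. Then $m=k$.

**Theorem 1 (Small committees).** *If $|Z(u)-1|\le\delta\le 1$ for all $u$, then $\phi$ has a $C\sqrt\delta$-committee of at most $Cm$ agents. Under Assumption 1, for every state $s$, the map $u\mapsto P(\cdot\mid s,u)$ has a $C\sqrt\delta$-committee $J(s)$ of at most $Cm$ agents.*

The size does not depend on $\delta$, the error does not depend on $m$, and neither depends on $n$ or $|U|$. The theorem therefore also holds for continuous action sets: if every candidate committee failed, finitely many actions would witness all the failures.

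The same committees work for every policy. Outside them, agents matter essentially only through the immediate reward.

**Corollary 1.1 (Myopic agents).** *Under Assumption 1, let $\eta=\gamma C\sqrt\delta/(2(1-\gamma))$. For every $\pi$ and $s$, changing the actions outside $J(s)$ changes $Q^\pi(s,u)-R(s,u)$ by at most $\eta$. There is an $\eta/(1-\gamma)$-optimal policy in which the agents outside $J(s)$ jointly maximise the immediate reward, given the committee's actions.*

*Proof.* The first claim follows from Theorem 1 and $0\le V^\pi\le1/(1-\gamma)$. For the second, keep the committee's part of an optimal joint action and let the other agents maximise $R$. The resulting action $u(s)$ satisfies $Q^*(s,u(s))\ge V^*(s)-\eta$. Summing the discounted losses gives the claim. ∎

In a homogeneous team no small group is special, so Theorem 1 becomes a lower bound on rank.

**Theorem 2 (Homogeneous teams).** *Suppose that $P(\cdot\mid s,u)$ is invariant under permutations of the agents at some state $s$, and let $\omega=\max_{u,u'}\|P(\cdot\mid s,u)-P(\cdot\mid s,u')\|_1$. If Assumption 1 holds with $\delta<(\omega/2C)^2$, then $m>n/(2C)$.*

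*Proof.* Otherwise $|J(s)|\le n/2$. Some permuted copy $J'$ of $J(s)$ is then disjoint from $J(s)$, and by symmetry it is also a $C\sqrt\delta$-committee. Given $u$ and $u'$, take a joint action that agrees with $u$ on $J(s)$ and with $u'$ on $J'$. The triangle inequality gives $\omega\le2C\sqrt\delta$, a contradiction. ∎

Small committees also make the dynamics easier to estimate.

**Theorem 3 (Estimating the dynamics).** *Suppose Assumption 1 holds. Put $K=\min(n,Cm)$, or $K=\min(n,m-1)$ if $\delta=0$. Fix a state $s$ and $\epsilon,\beta\in(0,1)$. From*
$$N=O\Big(\frac{|U|^K}{\epsilon^2}\big(|S|+K\log(n|U|)+\log(1/\beta)\big)\Big)$$
*independent transitions out of $s$ under uniformly random joint actions, one can compute $\bar P$ such that, with probability at least $1-\beta$,*
$$\max_u\|\bar P(\cdot\mid s,u)-P(\cdot\mid s,u)\|_1\le\epsilon+4C\sqrt\delta .$$

For fixed $m$ this is logarithmic in $n$. Mahajan et al. (2021) state a bound of order $|U|^{n/2}$ under different hypotheses, which involve coherence parameters and sampling along trajectories. Signed rank alone gives no saving: a transition that occurs at just one hidden joint action has transition tensors of CP-rank at most two, and takes order $|U|^n$ samples to find.

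## 5 Examples

**Priority rule: the committee size is optimal.** Let $U=\{0,1\}$, $|S|\ge2$, $m=k|S|$ and $n\ge m-1$. Class $r<m$ occurs when agent $r$ is the first to play $1$. Class $m$ occurs when none of the first $m-1$ agents does. Send class $r$ to state $r\bmod|S|$. Each transition tensor has nonnegative rank at most $k$, and each agent $i<m$ can switch between classes $i$ and $i+1$. So every $\xi$-committee with $\xi<2$ has at least $m-1$ members.

**Mean field: the square root is optimal.** Let $U=\{\pm1\}$, $\bar u=\frac1n\sum_iu_i$ and $0<\epsilon\le1$. Take two next states with
$$P(\pm\mid s,u)=\tfrac12(1\pm\epsilon\bar u).$$
The rank-one tensors $\frac12e^{\pm\epsilon\bar u}$ approximate these with error $\cosh(\epsilon\bar u)-1\le\epsilon^2$. Thus Assumption 1 holds with $m=2$ and $\delta=\epsilon^2$. Yet every $\xi$-committee of at most $n/2$ agents has $\xi\ge\epsilon=\sqrt\delta$.

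By Theorem 2, the same dynamics need $m>n/(2C)$ once $\delta<\epsilon^2/C^2$. The $2n$ classes $(1\pm\epsilon u_i)/(2n)$ represent them exactly. So the required number of classes jumps from at most $2$ to $\Theta(n)$ when $\delta$ falls by a constant factor. Matrix flattenings of the two transition tensors cannot detect this, since they all have nonnegative rank at most two.

**Parity: nonnegativity is needed.** The tensors $P(\pm\mid s,u)=\frac12(1\pm\prod_iu_i)$ have CP-rank at most two. Every $\xi$-committee with $\xi<2$ contains all $n$ agents.

**Orthogonal classes: uniform accuracy is needed.** Let $n\ge m$ be a power of two, and let $\sigma_1,\dots,\sigma_m\in\{\pm1\}^n$ be orthogonal. Put $\phi_r(u)=\frac1m\prod_i(1+\sigma_{ri}u_i/\sqrt n)$. For uniformly random $u$, we have $\mathbb EZ=1$ and $\mathbb E(Z-1)^2\le e/m$, so the model is almost normalised on average.

Now resample any set of at least $n/2$ agents. Let $A$ be the product of their factors $1+\sigma_{ri}u_i/\sqrt n$, whose law does not depend on $r$. The expected $\ell_1$ change in $\phi$ is at least $\mathbb E|A-1|$. Since $\mathbb E(A-1)^2\ge1/2$ and $\mathbb EA^4\le e^7$, Hölder's inequality bounds this below by an absolute constant.

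## 6 Related Work

Mahajan et al. (2021) introduced the low CP-rank assumption on multi-agent dynamics studied here, and Van der Vaart et al. (2021) extended the decomposition across states. Both use normalisation as a step in estimation. We study it as a constraint on what the model can express.

*Exact identities between product tensors* are well understood. The splitting theorem of Lovitz & Petrov (2023) implies Proposition 1. Wang & Yuan (2026) show that an irreducible identity between sums of $p$ and $q$ nonnegative rank-one tensors has at most $p+q-2$ active modes, and Proposition 1 is the case $q=1$. A combinatorial ancestor is Tarsi's lemma, which states that a minimally unsatisfiable formula has more clauses than variables (Aharoni & Linial, 1986). The robust Kruskal theorem of Bhaskara et al. (2014) treats approximate identities under quantitative independence assumptions on the factors. To our knowledge, Theorem 1 is the first stable form of Proposition 1 that is free of both dimensions and condition numbers.

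*Vector balancing* provides our main tool. Lemma 2, with different constants, follows from the Komlós bound of Guo et al. (2026), and we claim no novelty for it. Our direct proof uses cosine-squared densities and Fisher information, tools from the line of work of Smirnov & Vershynin (2026), Guo et al. (2026) and Akbas & Sra (2026). The duality in Lemma 1 resembles that of optimal design (Kiefer & Wolfowitz, 1960). The use of Hellinger distance and of exchanged coordinates in Appendix A.3 is in the spirit of the cut-and-paste lemma of Bar-Yossef et al. (2004).

## 7 Conclusions & Future Work

Conservation of probability turns a bound on nonnegative rank into a bound on the number of influential agents, even when the model is only approximate. A low-rank model of influence that is spread over a large team must therefore use cancelling terms, or a normaliser that varies with the joint action.

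Our bounds are optimal up to absolute constants, but those constants are large. We have not determined whether exactly $m-1$ agents suffice for error $O(\sqrt\delta)$. It is also open whether the sample bound in Theorem 3 can be improved by adaptive exploration.

## References

Aharoni, R. and Linial, N. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory Ser. A*, 43, 1986.

Akbas, E. and Sra, S. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68, 2004.

Bhaskara, A., Charikar, M., and Vijayaraghavan, A. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.

Guo, S., Fang, E. X., and Lu, J. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

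Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

Lovitz, B. and Petrov, F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, 11, 2023. arXiv:2103.15633.

Mahajan, A., Samvelyan, M., Mao, L., Makoviychuk, V., Garg, A., Kossaifi, J., Whiteson, S., Zhu, Y., and Anandkumar, A. Tesseract: Tensorised actors for multi-agent reinforcement learning. *ICML*, 2021. arXiv:2106.00136.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Smirnov, G. and Vershynin, R. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

Van der Vaart, P., Mahajan, A., and Whiteson, S. Model based multi-agent reinforcement learning with tensor decompositions. arXiv:2110.14524, 2021.

Wang, H. and Yuan, M. Structure and exact certification of nonnegative tensor decompositions. arXiv:2610.32787, 2026.

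## A Additional Proofs

### A.1 Proof of Lemma 1

A minimiser exists because $\Psi$ is continuous on a compact set. Each $\lambda_r$ is positive, because $F$ has infinite slope at $0$ and the $\ell_i$ are Lipschitz.

*Optimality in $p$.* The weight $p_i$ minimises $t\ell_i+G(t)$ over $\{0\}\cup[\sqrt\delta,1]$.

- If $p_i=1$, the first-order condition gives $\ell_i\le1$.
- If $\sqrt\delta<p_i<1$, it gives $p_i\ell_i=1$.
- If $p_i=\sqrt\delta$, it gives $p_i\ell_i\ge1$, and comparison with $t=0$ gives $p_i\ell_i\le1$.

Hence $p_i\ell_i\le1$ always, which is (b), and $p_i\ell_i=1$ whenever $0<p_i<1$.

*Optimality in $\lambda$.* For fixed $p$, the function $\Psi$ is convex in $\lambda$. The subgradients of $\ell_i$ are the vectors $(\mathbb E_{h_i}c_{ri}^2)_r$, where $h_i$ is a distribution on the pairs attaining the maximum in $\ell_i$. So the $h_i$ can be chosen such that
$$\kappa M_r\le F'(\lambda_r)=\min(\tau_r,\tau_r^2),$$
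with equality unless $\lambda_r=1/\delta$. In the latter case $\tau_r^2=\delta$. This proves (c).

*Counting.* Since $tF'(t)\le1$,
$$\#\{i:0<p_i<1\}\le\sum_ip_i\ell_i=\sum_r\lambda_rM_r\le m/\kappa .$$
Also $\Psi(\lambda,p)\le\Psi(0,\mathbf 1)=0$, so
$$\#\{i:p_i=0\}\,G(0)\le\frac m\kappa F(1/\delta)=\frac{2m}\kappa G(0).$$
Adding the two counts gives (a). ∎

### A.2 Proof of Lemma 2

Let $\mathcal F$ be the list of linear forms $y\mapsto y_i$ and $y\mapsto\langle x_r,y\rangle/\tau_r$, with zero forms omitted. Then $\sum_{f\in\mathcal F}f(e_i)^2\le2$ for each standard basis vector $e_i$. Put
$$\Omega=\{y:|f(y)|<1\ \text{for all } f\in\mathcal F\},\qquad \psi(z)=\cos^2(\pi z/2),\qquad q(y)=\sum_ib_iy_i^2 .$$
For $0\le t\le1/4$, define a probability density on $\Omega$ by
$$\rho_t(y)=e^{-W_t(y)}\propto e^{-tq(y)}\prod_{f\in\mathcal F}\psi(f(y)).$$
We draw $y$ from $\rho_0$, which is even, is supported in $\Omega$, and does not depend on $b$. It remains to prove the exponential bound.

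We use Prékopa's (1973) theorem that marginals of integrable log-concave functions are log-concave. Every factor of $\rho_t$ is even and log-concave on $\Omega$. So under $\rho_t$, the variable $f(y)$ has density proportional to $\psi(z)\chi(z)$ on $(-1,1)$, where $\chi$ is even and log-concave. Both $\psi$ and $\chi$ are nonincreasing on $[0,1)$. Chebyshev's integral inequality gives $\int_0^1\psi\chi\ge\int_0^1\psi\int_0^1\chi=\frac12\int_0^1\chi$, that is,
$$\mathbb E_t\big[1/\psi(f(y))\big]\le2 .$$
Since $(-\log\psi)''=\pi^2/(2\psi)$, it follows that
$$\mathbb E_t\,\partial_i^2W_t\le2tb_i+\pi^2\sum_{f}f(e_i)^2\le\tfrac12+2\pi^2<\tfrac{81}4 .$$

The density $\rho_t$ is the square of a smooth function that vanishes on $\partial\Omega$, so $\rho_t$ and its gradient vanish there. Integration by parts gives
$$\mathbb E_t[y_i\,\partial_iW_t]=1,\qquad \mathbb E_t(\partial_iW_t)^2=\mathbb E_t\,\partial_i^2W_t .$$
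By Cauchy–Schwarz, $\mathbb E_ty_i^2\ge4/81$. Therefore
$$\log\mathbb E_0e^{-q/4}=-\int_0^{1/4}\mathbb E_t[q]\,dt\le-\frac1{81}\sum_ib_i .\qquad∎$$

### A.3 Proof of Theorem 1

The case $\delta=0$ follows from Proposition 1. If $\delta\ge1/4$, the empty committee works, since all the distances involved are at most $4$. So let $0<\delta<1/4$. We show that $\phi$ has a $(26400\sqrt\delta+2\delta)$-committee of at most $3m/\kappa=19680m$ agents. This also gives the second claim: Assumption 1 implies $|Z-1|\le\delta$ and
$$\|P(\cdot\mid s,u)-P(\cdot\mid s,u')\|_1\le2\delta+\|\phi(u)-\phi(u')\|_1 .$$

We may assume that all factors are strictly positive. Indeed, adding $t>0$ to every factor preserves the hypothesis with some $\delta_t\to\delta$. There are finitely many subsets of $[n]$, so one committee works along a sequence $t\to0$, and we pass to the limit.

Take $p,\tau,h,M$ and $J$ from Lemma 1, and let $I=[n]\setminus J=\{i:p_i=1\}$. Fix a joint action $u$. Let $\bar h_i$ be the law of the action obtained by drawing a pair from $h_i$ and keeping one of its two entries uniformly at random. Call a random joint action $w$ *admissible* if:

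- its coordinates are independent;
- $w_i=u_i$ whenever $p_i=0$;
- $\Pr(w_i=a)\ge\frac12\bar h_i(a)$ for all $a$ whenever $p_i>0$.

For such a $w$, write
$$c_{ri}=c_{ri}(w_i,u_i),\qquad \mu_r=\prod_i\frac{v_{ri}(w_i)+v_{ri}(u_i)}2,\qquad X_r=\sum_ip_ic_{ri}^2 .$$
Given $w$, let each agent independently play $w_i$ with probability $(1+z_i)/2$ and $u_i$ otherwise. Averaging $Z$ over these choices gives
$$\Big|\sum_r\mu_r\prod_i(1+z_ic_{ri})-1\Big|\le\delta\quad\text{for all }z\in[-1,1]^n.\tag{3}$$
The rest of the proof has three steps.

**Step 1: the contrasts are small.** We claim that every admissible $w$ satisfies
$$\mathbb E\sum_r\mu_r\min(1,X_r)\le492\,\delta .\tag{4}$$

Condition on $w$. By Lemma 1(b), Lemma 2 applies to $x_{ri}=\sqrt{p_i}\,c_{ri}$. Put $z_i=\sqrt{p_i}\,y_i$ in (3), apply (2), and average over $y$. Using the symmetry of $y$, and taking $b_i=x_{ri}^2$ for class $r$, we get
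$$1-\delta\le\sum_r\mu_r\cosh(\tau_r)\,e^{-X_r/81}.$$
Now $\log\cosh\tau\le\min(\tau,\tau^2)$, so Lemma 1(c) gives $\cosh\tau_r\le e^{\delta+\kappa M_r}$. Define $\bar\mu_r=\mathbb E\mu_r$ and $g_r=\mathbb E[\mu_re^{-X_r/81}]/\bar\mu_r$. Averaging over $w$ yields
$$1-\delta\le e^\delta\sum_r\bar\mu_r\,e^{\kappa M_r}g_r .\tag{5}$$

To bound $g_r$, let $\mathbb E_r$ denote expectation under the law of $w$ reweighted by $\mu_r/\bar\mu_r$. Since $\mu_r=\phi_r(u)\prod_i(1-c_{ri})^{-1}$, the coordinates remain independent. Fix $i$ with $p_i>0$, and write $c=c_{ri}$ and $\theta=\mathbb E[c^2/(1-c)]\ge\frac12\mathbb Ec^2$. From $\frac1{1-c}=1+c+\frac{c^2}{1-c}$ we obtain
$$\mathbb E_rc^2=\frac{\theta}{\mathbb E[1/(1-c)]}\ge\frac\theta{2+\theta}\ge\frac15\,\mathbb Ec^2 .$$
The triangle inequality gives $c_{ri}(a,b)^2\le2c_{ri}(a,u_i)^2+2c_{ri}(b,u_i)^2$. Together with admissibility, this gives $\mathbb Ec^2\ge\frac18\mathbb E_{(a,b)\sim h_i}c_{ri}(a,b)^2$. Hence $\mathbb E_rX_r\ge M_r/40$.

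By concavity,
$$1-e^{-x/81}\ge\min(1,x)/82\qquad(x\ge0).\tag{6}$$
Applying (6) to each of the independent terms $p_ic_{ri}^2\in[0,1]$ gives
$$g_r\le\exp(-\mathbb E_rX_r/82)\le e^{-M_r/3280}=e^{-2\kappa M_r}.$$
So $e^{\kappa M_r}g_r\le\sqrt{g_r}\le1-\frac12(1-g_r)$. Substitute this into (5), and use $\sum_r\bar\mu_r\le1+\delta$ and $(1-\delta)e^{-\delta}\ge1-2\delta$. The result is
$$\mathbb E\sum_r\mu_r\big(1-e^{-X_r/81}\big)=\sum_r\bar\mu_r(1-g_r)\le6\delta .$$
A second use of (6) proves (4).

**Step 2: the joint effect is small.** Define
$$L_r(w)=\sum_{i\in I}\log\frac{v_{ri}(w_i)}{v_{ri}(u_i)},\qquad d_r(w)=\min(1,|L_r(w)|).$$
We claim that every admissible $w$ satisfies
$$\mathbb E\sum_r\phi_r(u)\,d_r(w)\le4400\sqrt\delta .\tag{7}$$

For $B\subseteq[n]$, put $A_r^\pm=\prod_{i\in B}(1\pm c_{ri})$. By the AM–GM inequality,
$$\tfrac12\Big(\sqrt{A_r^+}+\sqrt{A_r^-}\Big)\ge\prod_{i\in B}(1-c_{ri}^2)^{1/4}\ge1-\min\Big(1,\sum_{i\in B}c_{ri}^2\Big).$$
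By (3), $\sum_r\mu_rA_r^\pm\le1+\delta$ and $\sum_r\mu_r\ge1-\delta$. Expanding the squares therefore gives
$$\sum_r\mu_r\Big[\big(\sqrt{A_r^+}-1\big)^2+\big(\sqrt{A_r^-}-1\big)^2\Big]\le4\delta+4\sum_r\mu_r\min\Big(1,\sum_{i\in B}c_{ri}^2\Big).\tag{8}$$

First take $B=I$. Then $\sum_{i\in I}c_{ri}^2\le X_r$, so by (4) the right side of (8) has expectation at most $1972\,\delta$. Moreover $L_r(w)=\log A_r^+-\log A_r^-$, and $\min(1,|\log A|)\le3|\sqrt A-1|$ for all $A>0$. Thus $d_r(w)^2$ is at most $18$ times the bracket in (8). By Cauchy–Schwarz and $\sum_r\mu_r\le5/4$,
$$\mathbb E\sum_r\mu_r\,d_r(w)\le\sqrt{\tfrac54\cdot18\cdot1972\,\delta}\le211\sqrt\delta .\tag{9}$$

Next take $B=[n]$, so that $\mu_rA_r^-=\phi_r(u)$. For each $i$, either $p_i=0$ and $c_{ri}=0$, or $p_i\ge\sqrt\delta$. Hence $\sum_ic_{ri}^2\le X_r/\sqrt\delta$, and (4) and (8) give
$$\mathbb E\sum_r\big(\sqrt{\phi_r(u)}-\sqrt{\mu_r}\big)^2\le4\delta+1968\sqrt\delta\le1970\sqrt\delta .\tag{10}$$
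Finally, $\phi_r(u)\le2\mu_r+2(\sqrt{\phi_r(u)}-\sqrt{\mu_r})^2$ and $d_r\le1$. So (9) and (10) imply (7).

**Step 3: from random deviations to all deviations.** Let $u'$ agree with $u$ on $J$. Draw $w^0$ with independent coordinates, taking $w_i^0\sim\bar h_i$ if $p_i>0$ and $w_i^0=u_i$ otherwise. Independently draw a uniformly random subset $T\subseteq I$. Let $w^1$ be $w^0$ with its coordinates in $T$ replaced by those of $u'$. Define $w^2$ in the same way using $I\setminus T$.

Each of $w^0,w^1,w^2$ is admissible, and
$$L_r(u')=L_r(w^1)+L_r(w^2)-L_r(w^0).$$
Hence $d_r(u')\le d_r(w^0)+d_r(w^1)+d_r(w^2)$, and (7) gives
$$\sum_r\phi_r(u)\,d_r(u')\le13200\sqrt\delta .$$
Since $u'_J=u_J$, we have $\phi_r(u')=\phi_r(u)e^{L_r(u')}$. Also $(1-e^L)_+\le\min(1,|L|)$. Therefore
$$\|\phi(u)-\phi(u')\|_1=2\sum_r\big(\phi_r(u)-\phi_r(u')\big)_++Z(u')-Z(u)\le26400\sqrt\delta+2\delta .$$
The set $J$ was chosen before $u$ and $u'$, so it is the required committee. ∎

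### A.4 Proof of Theorem 3

Write $P(u)=P(\cdot\mid s,u)$ and $\|H\|=\max_u\|H(u)\|_1$. Put $\xi=C\sqrt\delta$ and $\alpha=\epsilon/9$. Let $E_J$ average uniformly over the actions of the agents outside $J$. These operators are contractions, and $E_JE_{J'}=E_{J\cap J'}$. By Theorem 1 or Proposition 1, and adding agents if necessary, some set $J^*$ of size $K$ satisfies $\|P-E_{J^*}P\|\le\xi$.

For each set $J$ of size $K$, let $\bar P_J$ be the empirical next-state distribution given $u_J$. There are at most $(n|U|)^K$ pairs $(J,u_J)$. By the Chernoff bound, a given pair receives at least $N|U|^{-K}/2$ samples, except with probability $e^{-N|U|^{-K}/8}$. Given $t$ samples, its $\ell_1$ error exceeds $\alpha$ with probability at most $2^{|S|}e^{-t\alpha^2/2}$, by Hoeffding's inequality applied to each subset of $S$. So for the stated $N$, with probability at least $1-\beta$,
$$\|\bar P_J-E_JP\|\le\alpha\quad\text{for all }J\text{ of size }K.$$

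Choose $\hat J$ of size $K$ to minimise $\Delta(J)=\max_{|J'|=K}\|E_{J'}\bar P_J-\bar P_{J'}\|$, and output $\bar P_{\hat J}$. On the event above, $\Delta(\hat J)\le\Delta(J^*)\le2\alpha+\xi$. Taking $J'=J^*$ gives
$$\|E_{J^*\cap\hat J}P-P\|\le4\alpha+2\xi .$$
Applying $E_{\hat J}$ gives the same bound for $\|E_{J^*\cap\hat J}P-E_{\hat J}P\|$. Hence $\|\bar P_{\hat J}-P\|\le9\alpha+4\xi=\epsilon+4C\sqrt\delta$. ∎
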